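# Limits of Linearized Scanning Strategies: Selecting Bandwidth under the Exact Detection Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandwidth selection game of Garnaev, Trappe and Kung, the probability that a Scanner detects an Invader is a step function of their bandwidths. Replacing it by a linear function gives an equilibrium in which each rival uses one bandwidth, and the Scanner's bandwidth can jump as the fine grows. We show how much of this can be carried over to the exact game, with linear rewards and costs and a known Invader's type. Suppose that the narrowest intrusion would be profitable without a fine, even against the widest scan. Then either the minimal scan and the maximal intrusion are essentially an equilibrium, or each rival needs $\Omega(1/\epsilon)$ different bandwidths in every $\epsilon$-equilibrium. This order is optimal. We also study two limits in which all bandwidths tend to zero. In the first, which surrounds the predicted jump when the Invader wants his full width, we find exactly the fines for which the Scanner's width stays random on the scale of its whole range. For a sufficiently large Invader's reward its limit is an explicit truncated Pareto law, continuous in the fine. In the second, which contains the interior linearized equilibria, the widths do concentrate, but at a different point.

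## I. Introduction

A provider who opens licensed spectrum to secondary users must also watch for unauthorized ones. Wide scanning receivers are expensive, and wide intrusions are easy to detect, so both sides have to decide how much bandwidth to use. The provider can influence these decisions by setting a fine.

Garnaev, Trappe and Kung [1] modeled this situation as a two-step game. The first step is a zero-sum game of placing two bands of given widths $x$ and $y$, related to ambush games with an infiltrator of positive width [2]. Its value is a step function $P(x,y)$. In the second step the rivals choose the widths. That step is solved in [1] after replacing $P$ by $x+y$. The resulting equilibrium is pure, and its main qualitative feature is a discontinuous dependence on the fine. Garnaev and Trappe [3] extended the solution to an Invader with unknown technical characteristics, again using $x+y$.

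Both papers leave the exact detection probability for future work, and we know of no later solution. One might expect it to change little, since for widths at most $b$ the linearization error is $O(b^2)$. We prove that it changes the form of the solution.

1. If the narrowest intrusion would pay without a fine, even against the widest scan, then apart from one corner case the number of widths needed in an $\epsilon$-equilibrium is $\Theta(1/\epsilon)$. This holds for bands of any admissible size, and it covers the numerical example of [1] for every positive fine.
2. For narrow bands and an Invader who wants his full width, there is an interval of fines near the predicted jump on which every deterministic prediction of the Scanner's width has error $\Omega(b)$. Thus no better approximation of $P$ can yield an accurate pure solution there. For a large enough Invader's reward we find the limiting distribution of the width.
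3. For narrow bands in the interior regime a deterministic prediction is possible. We give it and compare it with that of [1].

The mechanism is that each step of $P$ creates an all-pay auction: the Scanner pays to reach the step, and the Invader gives up bandwidth to stay below it. The need to randomize in a single such auction, and the indifference conditions that solve it, are classical [4], [5]. Contests preceded by an investment are studied in [6]. Here there are many steps with different prizes, and the rivals choose which of them to contest. Our lower bound also uses the idea, due to Simon and Zame [7], of recording who wins ties along a convergent sequence of approximate solutions.

Section II defines the game. Section III gives the lower bound on the number of widths, and Section IV the two narrow-band limits. Sections V and VI contain numerical illustrations and a discussion. All proofs are in Section VII.

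## II. Formulation of the Scanning Problem with the Exact Detection Probability

### A. The first step of the game

The Scanner and the Invader place bands of widths $x$ and $y$ in $[0,1]$, and the Invader is detected if the bands meet. By Theorem 1 of [1], the value of this game is $1/N$, where $N$ is the least positive integer with $N(x+y)+y\ge1$. Equivalently,

$$
P(x,y)=\sum_{n\ge1}\frac{\mathbf 1[\,nx+(n+1)y\ge1\,]}{n(n+1)}. \tag{1}
$$

We call $nx+(n+1)y=1$ the $n$th *threshold line*, and write it as $x=x_n(y)$ or $y=y_n(x)$. Distinct threshold lines do not meet in the positive quadrant.

### B. The second step of the game

Let $0<a<c<b<1/2$. The Scanner chooses $x\in[a,b]$ and the Invader chooses $y\in[a,c]$. The fine is $F$. Per unit of bandwidth, the Invader's reward is $U$, the damage is $V$, and the scanning and intrusion costs are $C_S$ and $C_I$. All five parameters are positive. With $D=U-C_I$, the payoffs of [1] are

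$$
\begin{aligned}
v_S(x,y)&=(F+Vy)P(x,y)-Vy-C_Sx,\\
v_I(x,y)&=Dy-(F+Uy)P(x,y).
\end{aligned} \tag{2}
$$

We call (1)–(2) the *exact game*. As in [1], the use of $P$ means that the bands are placed optimally for the chosen widths.

Mixed strategies are probability measures $\mu$ on $[a,b]$ and $\nu$ on $[a,c]$, sampled independently. A measure in place of an argument denotes expectation. The pair $(\mu,\nu)$ is an *$\epsilon$-equilibrium* if neither rival can gain more than $\epsilon$ by deviating. We write $[t]_l^h=\min\{h,\max\{l,t\}\}$.

### C. The linearized model

Put $R=(C_S-F)/V$ and $T=(D-F)/U$. When $P$ is replaced by $x+y$, the Scanner's best response is $a$ for $y<R$ and $b$ for $y>R$. The Invader's best response is $[(T-x)/2]_a^c$ (Theorem 2 of [1]). This has two consequences.

- If $T>b+2c$, then $y=c$, and the Scanner's width jumps from $a$ to $b$ at $F=C_S-Vc$.
- An equilibrium in the interior of the strategy rectangle is $(x,y)=(T-2R,R)$.

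## III. The Number of Bandwidths Needed for Equilibrium

In this section we assume

$$
\rho:=U\bigl(1-P(b,a)\bigr)-C_I>0. \tag{3}
$$

This says that without a fine the narrowest intrusion would be profitable even against the widest scan.

Call the game *passive* if

$$
v_S(x,c)\le v_S(a,c)\ \text{ for } a\le x<b,\qquad v_I(a,y)\le v_I(a,c)\ \text{ for } a\le y\le c.
$$

In a passive game the minimal scan and the maximal intrusion are stable against all deviations except possibly $x=b$.

**Theorem 1.** *Fix parameters satisfying (3).*

*(a) If the game is passive, it has a pure $\epsilon$-equilibrium for every $\epsilon>0$.*

*(b) If it is not passive, there is $\theta>0$, depending on the parameters, with the following property. If either rival uses at most $k$ widths in an $\epsilon$-equilibrium, then $\epsilon\ge\theta/k$. In particular, there is no Nash equilibrium in which either rival uses finitely many widths.*

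*(c) For every $\epsilon>0$ there is an $\epsilon$-equilibrium in which each rival uses at most $2+b\max\{C_S,U\}/\epsilon$ widths. This part does not need (3).*

So under (3) the number of widths required is either one or of order $1/\epsilon$. The lower bound on one rival holds even if the other uses an arbitrary distribution.

## IV. Equilibrium Strategies for Narrow Bands

Theorem 1 leaves open whether the random widths stay close to the linearized solution. We examine this in the setting most favorable to linearization:

$$
a=\alpha b,\qquad c=\omega b,\qquad 0<\alpha<\omega<1\ \text{fixed},\qquad b\to0 .
$$

In both regimes below, the payoff differences that determine $x/b$ have order $b^2$. We therefore consider $\epsilon$-equilibria with $\epsilon=o(b^2)$. They exist by Theorem 1(c), and they include any exact equilibria.

### A. Equilibrium: the fine is near the predicted jump

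Fix $U,V,C_S,C_I$ with $\gamma:=D/C_S>1$, and let $F=C_S+fb$ for a fixed real $f$. For small $b$ the linearized model gives $y=c$, with $x=a$ for $f<-V\omega$ and $x=b$ for $f>-V\omega$. Define

$$
m=\alpha+\omega,\qquad M=1+\omega,\qquad \lambda=\frac{f+(V+C_S)\omega}{C_S},\qquad \kappa=\frac{\gamma\lambda}{2}.
$$

Let $Z$ be uniform on $(0,1]$, and put

$$
X=[\kappa/Z]_m^M .
$$

For $\kappa>0$ this is a truncated Pareto law: $\Pr(X\ge t)=\min\{1,\kappa/t\}$ for $m<t\le M$.

**Theorem 2.** *In this regime, let $(x,y)$ be drawn from any family of $o(b^2)$-equilibria of the exact game. Then $\mathbb E(c-y)=O(b^2)$, and the following hold as $b\to0$.*

*(a) If*

$$
\mathbb E X^2<\gamma\,\bigl([\kappa]_m^M\bigr)^2, \tag{4}
$$

*then $(x+c)/b$ converges in distribution to $X$. If $\gamma>(M/m)^2$, condition (4) holds for every $f$.*

*(b) For every $\gamma>1$, the ratio $x/b$ tends in probability to $\alpha$ when $\kappa\le0$, and to $1$ when $\kappa\ge M$. When $0<\kappa<M$,*

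$$
\liminf_{b\to0}\ \min_{\hat x}\ \frac{\mathbb E(x-\hat x)^2}{b^2}>0 .
$$

Part (b) limits every possible refinement of the linearized model. For $0<\kappa<M$, whatever function replaces $P$, a pure solution has root-mean-square error comparable to the length of $[a,b]$.

Part (a) shows what replaces the jump when $\gamma>(M/m)^2$. The limiting law depends continuously on $f$. Its mass at the widest scan is $[\kappa/M]_0^1$, which rises linearly from $0$ to $1$.

If $\gamma\omega/2>M$, the transition is over before the predicted jump, which is at $\kappa=\gamma\omega/2$. For $M\le\kappa<\gamma\omega/2$ the linearized model then prescribes the narrowest scan, while the exact game has $x/b\to1$.

### B. Equilibrium: the interior regime

An interior linearized equilibrium requires $R$ and $T$ to be of order $b$. Accordingly, fix $F,U,V$ with $U>F$, fix real numbers $A,B$, and let

$$
C_S=F+Ab,\qquad C_I=U-F-Bb .
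$$

**Theorem 3.** *The system*

$$
\xi=\Bigl[\frac{V\eta-A}{F}\Bigr]_\alpha^1,\qquad \eta=\Bigl[\frac{B-U\xi}{2U+F}\Bigr]_\alpha^\omega \tag{5}
$$

*has a unique solution $(\xi_*,\eta_*)$, which is Lipschitz continuous in $(A,B)$. In this regime, as $b\to0$, every $\epsilon$-equilibrium of the exact game satisfies*

$$
\mathbb E\bigl[(x/b-\xi_*)^2+(y/b-\eta_*)^2\bigr]=O\bigl(\epsilon/b^2+\sqrt b\bigr).
$$

Suppose that this solution and the linearized equilibrium $(x_L,y_L)$ are both interior. Eliminating $A$ and $B$ gives

$$
\frac{x_L}{b}=\Bigl(1+\frac{2F}{V}\Bigr)\xi_*+\frac FU\,\eta_*,\qquad \frac{y_L}{b}=\eta_*-\frac FV\,\xi_* .
$$

Thus, even in the limit, linearization overstates the scanned width by a factor greater than $1+2F/V$ and understates the intrusion.

## V. Numerical Illustrations

The example in [1] has $U=V=1$, $a=0.01$, $b=0.3$, $C_S=0.4$, $C_I=0.1$, and $c=0.2$ or $0.3$. Here $P(b,a)=1/4$, so $\rho=0.65$.

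- For $c=0.3$, the Scanner gains $(F+0.3)/6-0.016>0$ by deviating from $(a,c)$ to $x=0.05$.
- For $c=0.2$, the Invader gains $0.003+F/20>0$ by deviating from $(a,c)$ to $y=0.19$.

Hence Theorem 1(b) applies to both cases for every $F>0$.

To illustrate Theorem 2, take $U=V=1$, $C_S=C_I=0.1$, $\alpha=0.1$ and $\omega=0.9$. Then $\gamma=9>(M/m)^2=3.61$ and $\kappa=45(f+0.99)$. The table compares the limiting law of $x/b$ with the linearized value, which jumps at $f=-0.9$.

| $f$ | Mass at $0.1$ | Mass at $1$ | Mean | Linearized |
|---|---|---|---|---|
| $-1.00$ | 1 | 0 | 0.10 | 0.1 |
| $-0.98$ | 0.55 | 0.24 | 0.39 | 0.1 |
| $-0.97$ | 0.10 | 0.47 | 0.68 | 0.1 |
| $-0.96$ | 0 | 0.71 | 0.91 | 0.1 |
| $-0.92$ | 0 | 1 | 1 | 0.1 |
| $-0.88$ | 0 | 1 | 1 | 1 |

For Theorem 3, keep $\alpha,\omega,U,V$ and take $F=0.5$, $A=0.2$ and $B=1.3$. The linearized widths are $(0.9b,\,0.2b)$. The exact widths concentrate at $(16b/45,\,17b/45)\approx(0.36b,\,0.38b)$.

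## VI. Discussion

Under (3) and outside the passive case, the pure solution of [1] cannot be extended to the exact detection probability, and $\Theta(1/\epsilon)$ widths are needed for accuracy $\epsilon$. For narrow bands in the interior regime this randomization becomes negligible relative to $b$, and (5) is the correct deterministic approximation. Near the predicted jump there is an interval of fines on which no such approximation exists. A provider who sets the fine from the linearized threshold can therefore be wrong about both the location and the form of the transition.

Some questions remain open. We have not identified the limiting law in Theorem 2 when (4) fails, although part (b) shows that every subsequential limit is then nondegenerate. We have not treated the other narrow-band regimes or an unknown Invader's type. We also do not claim that an exact mixed equilibrium always exists.

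## VII. Appendix

### A. Proof of Theorem 1

Only finitely many threshold lines meet $[a,b]\times[a,c]$. In this proof "line" means one of them, and $w>0$ is a lower bound on the jumps of $P$ across them.

Suppose one rival changes his width by $h>0$, starting from $(x,y)$, and let $\Delta\ge0$ be the absolute change in $P$. By (2), his gain is at least

$$
\begin{array}{ll}
F\Delta-C_Sh & \text{if the Scanner widens},\\
C_Sh-(F+V)\Delta & \text{if the Scanner narrows},\\
F\Delta-Uh & \text{if the Invader narrows},\\
(D-UP(x,y))h-(F+U)\Delta & \text{if the Invader widens}.
\end{array} \tag{6}
$$

Also, by (1),

$$
P(x,y-h)\le P(x-h,y),\qquad P(x,y+h)\le P(x+2h,y). \tag{7}
$$

**Part (c).** Restrict both rivals to grids of mesh at most $\epsilon/\max\{C_S,U\}$ that contain the endpoints. The finite game has a mixed equilibrium [8]. By (6), rounding a Scanner's deviation up to the grid, or an Invader's deviation down, loses at most $\epsilon$. So this is an $\epsilon$-equilibrium of the exact game.

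**Part (a).** In a passive game $(a,c)$ is on no line, since otherwise the Invader would gain by narrowing slightly. So for small $h$ the payoffs at $(a,c-h)$ are within $O(h)$ of those at $(a,c)$.

For $x<b$ we have $v_S(x,c-h)\le v_S(x,c)+Vh$. By (7), $v_S(b,c-h)\le v_S(b-h,c)+Vh$. Passivity now shows that $(a,c-h)$ is an $O(h)$-equilibrium.

**Part (b).** Suppose no such $\theta$ exists. Then there are $\epsilon_j$-equilibria $(\mu_j,\nu_j)$ in which one rival uses at most $k_j$ widths and $k_j\epsilon_j\to0$. Enlarging $\epsilon_j$ if necessary, assume $\epsilon_j>0$. Passing to a subsequence, assume that this rival is always the same and that $\mu_j\to\mu$ and $\nu_j\to\nu$ weakly. We will show that the game is passive.

Put $\sigma_j(y)=D-UP(\mu_j,y)$, and call $y$ *good* if $\sigma_j(y)\ge a\rho$. By (3),

$$
v_I(\mu_j,y)=y\sigma_j(y)-FP(\mu_j,y),\qquad v_I(\mu_j,a)\ge a\rho-FP(\mu_j,y).
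$$

Since $y<1/2$, replacing a width that is not good by $a$ gains at least $a\rho/2$. Hence the good widths have $\nu_j$-mass $1-o(1)$.

*Step 1: one of $\mu,\nu$ has finite support.* Put $h=\sqrt{\epsilon_j/k_j}$, so that $k_jh\to0$ and $\epsilon_j/h\to0$.

First suppose that the Scanner uses at most $k_j$ widths. Let $E$ be the finite set consisting of $a$ and the numbers $x_n(a)$. Let $H$ be the set of atoms of $\mu_j$ that have mass at least $2Uh/(Fw)$ and distance more than $2h$ from $E$. Define

$$
J(y)=\sum_{x\in H}\mu_j(\{x\})\bigl(P(x,y)-P(x-h,y)\bigr).
$$

If $J(y)>0$, then $J(y)\ge2Uh/F$. Moreover $y\ge a+h$. Indeed, some $x\in H$ satisfies $x-h<x_n(y)\le x$, and $y<a+h$ would give $|x-x_n(a)|\le2h$.

So the Invader can narrow by $h$ whenever $J(y)>0$. By (6) and (7), this gains at least $FJ(y)-Uh\ge FJ(y)/2$. Thus $\int J\,d\nu_j\le2\epsilon_j/F$. The Scanner can narrow every width in $H$ by $h$, so

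$$
C_Sh\,\mu_j(H)-(F+V)\int J\,d\nu_j\le\epsilon_j .
$$

It follows that $\mu_j(H)=O(\epsilon_j/h)\to0$. The atoms of mass less than $2Uh/(Fw)$ have total mass $O(k_jh)\to0$. Hence $\mu$ is supported on $E$.

Now suppose that the Invader uses at most $k_j$ widths. Let $E$ consist of $c$ and the numbers $y_n(b)$. Let $H$ be the set of good atoms of $\nu_j$ that have mass at least $4C_Sh/(Fw)$ and distance more than $2h$ from $E$. Define

$$
J(x)=\sum_{y\in H}\nu_j(\{y\})\bigl(P(x,y+h)-P(x,y)\bigr).
$$

If $J(x)>0$, then $J(x)\ge4C_Sh/F$. Moreover $x\le b-2h$, since $y<y_n(x)\le y+h$ and $x>b-2h$ would give $|y-y_n(b)|\le2h$.

By (6) and (7), widening such an $x$ by $2h$ gains at least $FJ(x)/2$. Thus $\int J\,d\mu_j\le2\epsilon_j/F$. The Invader can widen every width in $H$ by $h$, so

$$
a\rho h\,\nu_j(H)-(F+U)\int J\,d\mu_j\le\epsilon_j .
$$

As before, $\nu_j(H)\to0$ and the light atoms have vanishing total mass. Hence $\nu$ is supported on $E$.

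*Step 2: both supports are finite.* From now on $h$ is small and independent of $j$.

Suppose $\mu$ has finite support. Take $y_0<c$ such that no pair $(x,y_0)$ with $x\in\operatorname{supp}\mu$ is on a line. For small $h$, the difference $P(\mu_j,y+h)-P(\mu_j,y)$ tends to zero uniformly for $|y-y_0|<h$. By (6), widening any good width in this neighborhood by $h$ gains at least $a\rho h-o(1)$. So the $\nu_j$-mass of the neighborhood tends to zero, and $y_0\notin\operatorname{supp}\nu$. Only finitely many points remain for $\operatorname{supp}\nu$.

If instead $\nu$ has finite support, take $x_0>a$ such that no pair $(x_0,y)$ with $y\in\operatorname{supp}\nu$ is on a line. Narrowing by $h$ near $x_0$ gains at least $C_Sh-o(1)$. So $x_0\notin\operatorname{supp}\mu$, and $\mu$ has finite support too.

*Step 3: who wins the ties.* Choose $d_j\to0$ so that $\mu_j$ and $\nu_j$ have mass $1-o(1)$ within distance $d_j$ of the supports of their limits. The *cluster* of a support point is the set of feasible widths within $d_j$ of it. Its mass tends to the positive mass of that point.

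A *tie* is a pair $(x,y)\in\operatorname{supp}\mu\times\operatorname{supp}\nu$ lying on a line. Condition on the sampled widths lying in the clusters of $x$ and $y$. Along a subsequence, the probability that the sampled pair is on or above the line converges. Call the limit $p(x,y)$. We claim four properties.

(i) *If a tie has $x<b$ or $y=a$, then $p(x,y)=1$.* If $x<b$, let the Scanner move the cluster of $x$ to $x+2d_j$. If $x=b$ and $y=a$, let him move it to $b$. In either case the move costs $O(d_j)$, never lowers $P$, and puts every pair from the two clusters on or above the line. It gains at least $Fw\,\mu(\{x\})\nu(\{y\})(1-p(x,y))-o(1)$, which must be at most $\epsilon_j$.

(ii) *If a tie has $y>a$, then $p(x,y)=0$.* Moving the cluster of $y$ to $y-2d_j$ puts every pair from the two clusters below the line. By (6) it gains at least $Fw\,\mu(\{x\})\nu(\{y\})p(x,y)-o(1)$.

(iii) *Every $y<c$ in $\operatorname{supp}\nu$ belongs to a tie with $p<1$.* Otherwise, for small fixed $h$, widening the good widths in its cluster by $h$ changes $P$ with probability $o(1)$. This gains at least $a\rho h\,\nu(\{y\})-o(1)$, a contradiction.

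(iv) *Every $x>a$ in $\operatorname{supp}\mu$ belongs to a tie with $p>0$.* Otherwise, narrowing its cluster by a small fixed $h$ changes $P$ with probability $o(1)$. This gains at least $C_Sh\,\mu(\{x\})-o(1)$, a contradiction.

*Step 4: the game is passive.* By (i) and (iii), $a\notin\operatorname{supp}\nu$. Then (ii) and (iv) show that $\mu$ is the point mass at $a$. Since $a<b$, (i) and (iii) show that $\nu$ is the point mass at $c$. By (i) and (ii), $(a,c)$ is on no line. So the equilibrium payoffs converge to $v_S(a,c)$ and $v_I(a,c)$.

The function $P$ is right-continuous in $x$. Hence $v_I(\mu_j,y)\to v_I(a,y)$ for every $y$, and so $v_I(a,y)\le v_I(a,c)$.

For $x<b$ and small $h$, we have $P(x+h,y)\ge P(x,c)$ whenever $y\ge c-h/2$. The deviation to $x+h$ therefore gives $v_S(x,c)-C_Sh\le v_S(a,c)$. Letting $h\to0$ shows that the game is passive, contrary to assumption. ∎

### B. Proof of Theorem 2

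By (1), $P(x,y)=x+y+O(b^2)$ uniformly on the strategy rectangle.

*Step 1: reduction to a zero-sum game.* For a width $x$ with $P(x,c)=1/N$, define its *level* $u$ and its *bid* $\beta$ by

$$
u=\frac1{Nb},\qquad \beta=\frac{c-y_N(x)}{b^2}.
$$

Then

$$
x=(1-c)bu-c+(1+bu)b^2\beta,\qquad u=\frac{x+c}{b}+O(b). \tag{8}
$$

As $x$ runs through the step $[x_N(c),x_{N-1}(c))$, the bid runs through an interval starting at $0$, of length $(1-c)/((N^2-1)b^2)=u^2+O(b)$.

Write $y=c-b^2r$, and put $g=(P(x,c)-P(x,y))/b^2$. Then $0\le g\le r+O(1)$. By (1),

$$
g=\sum_{n\ge N}\frac{\mathbf 1[r_n<r]}{n(n+1)b^2},\qquad r_n=\frac{c-y_n(x)}{b^2},\qquad r_N=\beta. \tag{9}
$$

Define

$$
K=\lambda u-\beta+\gamma r-g .
$$

Substituting (8) into (2), and using $F+Vc-C_S(1-c)=C_S\lambda b$, gives

$$
\begin{aligned}
v_S&=C_Sb^2K+(\text{a function of }y)+O(b^3(1+r)),\\
v_I&=-C_Sb^2K+(\text{a function of }x)+O(b^3(1+r)).
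\end{aligned}
$$

Let $(\mu,\nu)$ be the given $o(b^2)$-equilibrium. The Invader's deviation to $r=0$ yields

$$
\mathbb E(\gamma r-g)\le o(1)+O(b)\,\mathbb E r .
$$

Since $\gamma r-g\ge(\gamma-1)r-O(1)$, we get $\mathbb Er=O(1)$. This is the first assertion of the theorem. It also makes the error terms above negligible. Thus, for any Scanner's strategy $\mu^\circ$ and every fixed $r\ge0$,

$$
K(\mu^\circ,\nu)\le K(\mu,\nu)+o(1)\le K(\mu,r)+o(1). \tag{10}
$$

*Step 2: a guarantee for the Scanner.* Assume (4). For $z\in[0,1]$ put

$$
\Phi(z)=\max_{m\le u\le M}\bigl(\lambda u-zu^2/\gamma\bigr).
$$

For $z>0$ the unique maximizer is $X(z)=[\kappa/z]_m^M$, and $\Phi'(z)=-X(z)^2/\gamma$. Define

$$
\beta(z)=\Phi(z)-\Phi(1)=\frac1\gamma\int_z^1X(t)^2\,dt,\qquad Q=\beta(0).
$$

The function $\beta(\cdot)$ is strictly decreasing. By (4), $Q<X(1)^2\le X(z)^2$ for all $z>0$. For every real $r$,

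$$
\mathbb E\bigl[X(Z)^2\,\mathbf 1[\beta(Z)<r]\bigr]=\gamma\,[r]_0^Q. \tag{11}
$$

Let $\mu^\circ$ be the following strategy. Draw $Z$, choose a whole step inside $[a,b]$ with level $u=X(Z)+O(b)$, and bid $\beta(Z)$ on it. For small $b$ this bid lies within the step, because $\beta(Z)\le Q<X(1)^2$. Put $W=\mathbb E[\lambda X(Z)-\beta(Z)]$. We claim that

$$
K(\mu^\circ,r)\ge W-O(b)\quad\text{uniformly over feasible } r. \tag{12}
$$

Since $g\le r+O(1)$ and $\gamma>1$, there is a constant $\bar r$ such that $g\le\gamma r$ for $r\ge\bar r$. This proves (12) for those $r$.

Let $r<\bar r$. Each index $n$ that contributes to (9) has $y_n(x)=c-O(b^2)$, so

$$
\frac1{n+1}=\frac{x+y_n(x)}{1+x}=bu+O(b^2).
$$

Consequently, for small $b$,

$$
r_{n+1}-r_n=\frac{1+x}{(n+1)(n+2)b^2}=u^2+O(b)>Q .
$$

Each term of (9) is at most $u^2$. Using (11), we obtain

$$
\begin{aligned}
\mathbb E_{\mu^\circ}\,g&\le(1+O(b))\sum_{i\ge0}\mathbb E\bigl[X(Z)^2\,\mathbf 1[\beta(Z)+iQ<r]\bigr]\\
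&=(1+O(b))\,\gamma\sum_{i\ge0}[r-iQ]_0^Q=(1+O(b))\,\gamma r .
\end{aligned}
$$

This proves (12).

*Step 3: identification of the limit.* The pair $(u,\beta)$ is bounded. Let $\pi$ be any subsequential limit of its law under $\mu$. By (8), $u\in[m,M]$ almost surely under $\pi$. Define

$$
K_0(u,\beta;r)=\lambda u-\beta+\gamma r-u^2\,\mathbf 1[\beta<r].
$$

Keeping only the first term of (9) gives $K\le K_0+O(b)$. The function $K_0$ is upper semicontinuous in $(u,\beta)$. Hence (10) and (12) imply

$$
K_0(\pi;r)\ge W\quad\text{for every } r\ge0. \tag{13}
$$

Let $\nu^\circ$ be the law of $r=\beta(\min\{\gamma Z',1\})$, with $Z'$ uniform on $(0,1]$. It is supported on $[0,Q]$ and has an atom of mass $1-1/\gamma$ at $0$. It satisfies $\nu^\circ(r>\beta(z))=z/\gamma$ for $z\in[0,1]$. Put $W'=\Phi(1)+\gamma\int r\,d\nu^\circ$.

For $u\in[m,M]$ and $z\in[0,1]$,

$$
K_0(u,\beta(z);\nu^\circ)=W'+\bigl(\lambda u-zu^2/\gamma-\Phi(z)\bigr)\le W'. \tag{14}
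$$

For $z>0$, equality holds exactly when $u=X(z)$. A bid above $Q$ gives strictly less than $W'$, because then $\lambda u-\beta<\Phi(0)-Q=\Phi(1)$.

Against $\nu^\circ$, the random pair $(X(Z),\beta(Z))$ earns $W'$ by (14) and $W$ by (11). Therefore $W=W'$.

Integrating (13) against $\nu^\circ$ and comparing with (14), we see that both are equalities almost surely. Equality in (14) means that under $\pi$ the bid is $\beta(z)$ for a random $z\in[0,1]$, and $u=X(z)$ whenever $z>0$. Equality in (13) holds at $r=0$, and at $r=\beta(t)$ for almost every $t\in(0,1)$. Subtracting these two equalities gives

$$
\mathbb E_\pi\bigl[X(z)^2\,\mathbf 1[z>t]\bigr]=\gamma\beta(t)=\int_t^1X(s)^2\,ds
$$

for almost every $t$.

Since $X\ge m>0$, the law of $z$ coincides with Lebesgue measure on $(0,1]$. This accounts for all its mass, so $u$ has the law of $X(Z)$. By (8), this proves the convergence in (a). If $\gamma>(M/m)^2$, then $\mathbb EX^2\le M^2<\gamma m^2$, so (4) holds for every $f$.

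*Step 4: part (b).* If $\kappa\le0$, then $X\equiv m$. If $\kappa\ge M$, then $X\equiv M$. In both cases (4) reduces to $\gamma>1$, and (a) applies.

Let $0<\kappa<M$, and suppose that the stated lower limit is zero. Along a subsequence, $u$ then converges in probability to a constant $u_*\in[m,M]$. Put

$$
[m',M']=[m,M]\cap[u_*-\delta,u_*+\delta],
$$

with $\delta>0$ so small that $M'^2<\gamma m'^2$.

Steps 2 and 3 apply with $[m',M']$ in place of $[m,M]$. Indeed, the corresponding strategy $\mu^\circ$ is feasible, the analogue of (4) holds, and the limit law of $u$ is supported in $[m',M']$. Hence $[\kappa/Z]_{m'}^{M'}=u_*$ almost surely.

Since $\kappa>0$, the left side equals $M'$ with positive probability. So $u_*=M'$, which forces $u_*=M'=M$. But $\kappa<M$ and $m'<M$, so the left side is less than $M$ with positive probability. This is a contradiction. ∎

### C. Proof of Theorem 3

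Write (5) as $\xi=G_S(\eta)$, $\eta=G_I(\xi)$. The map $G=G_S\circ G_I$ is continuous and nonincreasing, and it takes $[\alpha,1]$ into itself. So it has a unique fixed point $\xi_*$, and

$$
|\xi-\xi_*|\le|\xi-G(\xi)|\quad\text{for all }\xi\in[\alpha,1]. \tag{15}
$$

The maps $G_S$ and $G_I$ are Lipschitz in their arguments and in $(A,B)$. Together with (15), this gives the Lipschitz continuity of $(\xi_*,\eta_*)$.

Next put

$$
s=\ln\frac{1+x}{1-y}=x+y+\frac{y^2-x^2}{2}+O(b^3).
$$

By (1), $P=1/N$ exactly when

$$
\ln\frac{N+1}{N}\le s<\ln\frac{N}{N-1}.
$$

This interval has length $O(N^{-2})$, and its midpoint is $\frac12\ln\frac{N+1}{N-1}=1/N+O(N^{-3})$. Thus $P=s+e(s)$, where $e=O(b^2)$ and the mean of $e$ over each whole step is $O(b^3)$.

An interval of length $b^{3/2}$ in the range of $s$ contains at most two incomplete steps. So the mean of $e$ over any such interval is $O(b^{5/2})$.

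With $\xi=x/b$ and $\eta=y/b$, substitution in (2) gives

$$
\begin{aligned}
v_S&=b^2\bigl[(V\eta-A)\xi-F\xi^2/2\bigr]+Fe(s)+(\text{a function of }y)+O(b^3),\\
v_I&=b^2\bigl[(B-U\xi)\eta-(U+F/2)\eta^2\bigr]-Fe(s)+(\text{a function of }x)+O(b^3).
\end{aligned}
$$

Take an $\epsilon$-equilibrium, and let $\bar\xi$ and $\bar\eta$ be the means of $\xi$ and $\eta$. Averaged over the opponent's width, the two brackets are strongly concave. Their maximizers on the feasible intervals are $\xi'=G_S(\bar\eta)$ and $\eta'=G_I(\bar\xi)$.

Let the Scanner deviate by making $\ln(1+x)$ uniform on a feasible interval of length $b^{3/2}$ that contains $\ln(1+b\xi')$. Against every $y$, the mean of $e$ is then $O(b^{5/2})$. His averaged bracket is within $O(\sqrt b)$ of its maximum. By strong concavity and the equilibrium condition,

$$
\frac F2\,\mathbb E(\xi-\xi')^2-\frac{F\,\mathbb Ee}{b^2}\le\frac{\epsilon}{b^2}+O(\sqrt b),
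$$

where the expectations refer to the equilibrium.

The Invader can likewise make $-\ln(1-y)$ uniform on a feasible interval of length $b^{3/2}$ that contains $-\ln(1-b\eta')$. This gives

$$
\Bigl(U+\frac F2\Bigr)\mathbb E(\eta-\eta')^2+\frac{F\,\mathbb Ee}{b^2}\le\frac{\epsilon}{b^2}+O(\sqrt b).
$$

Adding the two inequalities cancels $\mathbb Ee$. With $\delta^2=\epsilon/b^2+\sqrt b$, both $\mathbb E(\xi-\xi')^2$ and $\mathbb E(\eta-\eta')^2$ are therefore $O(\delta^2)$.

It follows that both variances are $O(\delta^2)$, that $\bar\xi=G_S(\bar\eta)+O(\delta)$, and that $\bar\eta=G_I(\bar\xi)+O(\delta)$. Hence $\bar\xi-G(\bar\xi)=O(\delta)$. By (15), $\bar\xi=\xi_*+O(\delta)$, and then $\bar\eta=\eta_*+O(\delta)$. Combining this with the variance bounds proves the theorem. ∎

## References

[1] A. Garnaev, W. Trappe and C.-T. Kung, "Optimizing scanning strategies: Selecting scanning bandwidth in adversarial RF environments," *Proc. CROWNCOM*, pp. 148–153, 2013. arXiv:1310.7247.

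[2] V. Baston and K. Kikuta, "An ambush game with a fat infiltrator," *Operations Research*, vol. 57, 2009. doi:10.1287/opre.1080.0569.

[3] A. Garnaev and W. Trappe, "Optimal scanning bandwidth strategy incorporating uncertainty about adversary's characteristics," *EAI Endorsed Transactions on Mobile Communications and Applications*, 2014. arXiv:1502.04676.

[4] M. R. Baye, D. Kovenock and C. G. de Vries, "The all-pay auction with complete information," *Economic Theory*, vol. 8, pp. 291–305, 1996.

[5] R. Siegel, "All-pay contests," *Econometrica*, vol. 77, pp. 71–92, 2009.

[6] J. Münster, "Contests with investment," SFB/TR 15 Discussion Paper No. 120, 2006.

[7] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, vol. 58, pp. 861–872, 1990.

[8] J. Nash, "Non-cooperative games," *Annals of Mathematics*, vol. 54, pp. 286–295, 1951.
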